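# The Worst-Case Number of Active Sources in Complex Nonconvex $l_p$ Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $0<p<1$, a real vector of least $l_p$ norm under $I$ linear constraints has at most $I$ nonzero coefficients. A complex one may have more. We determine the order of the largest possible excess, over all complex mixing matrices with $I$ channels and any number of sources. It lies between $\lfloor pI/(200\log(2/p))\rfloor$ and $CpI/\log(2/p)$, where $C$ is an absolute constant. We also obtain exact results on both sides of $p_{\rm crit}=2\log(3/2)/\log 3\approx0.738$. Below this value, stereo mixtures have no excess, which proves Vincent's conjecture for three sources. Between this value and 1, the largest excess equals $I-1$ for every $I$.

## 1 Introduction

Sparse separation methods estimate the $J$ source coefficients of a time-frequency bin from the $I$ mixture coefficients $\mathbf X$ by solving

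$$\min_{\mathbf S\in\mathbb C^J}\ \sum_{j=1}^J|S_j|^p\quad\text{subject to}\quad\mathbf A\mathbf S=\mathbf X,\tag{1}$$

where $\mathbf A$ is a known complex $I\times J$ matrix. Throughout, $0<p<1$ and the constraint is feasible. We call source $j$ *active* if $S_j\ne0$.

With real variables, the minima have at most $I$ active sources [1,2], so they can be found by enumerating sets of $I$ columns. This is a form of Carathéodory's theorem for $p$-convex hulls [3]. Applied in $\mathbb C^I=\mathbb R^{2I}$, that theorem gives only the bound $2I$. Complex minima can indeed have more than $I$ active sources, as observed for $p=1$ in [4,5].

Vincent [6] studied the nonconvex problem with $J=I+1$. An example built on the regular $J$-gon shows that all sources can be active once $p$ exceeds the root of

$$\sum_{j=1}^{J-1}|1-e^{2i\pi j/J}|^p=J.\tag{2}$$

Vincent conjectured that below this root every global minimum is *singular*, meaning that some source is inactive, and based an enumeration algorithm on this conjecture. Its proof and the case $J>I+1$ were left open.

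Here we ask how far such sparsity guarantees can be pushed for arbitrary $I$ and $J$. Let $I+E(I,p)$ be the largest number of active sources at a global minimum of (1), over all $J$, $\mathbf A$ and $\mathbf X$. Our main result is

$$\left\lfloor\frac{pI}{200\log(2/p)}\right\rfloor\le E(I,p)\le\frac{CpI}{\log(2/p)}\tag{3}$$

for all $I\ge1$ and $0<p<1$. Logarithms are natural, and $C$ denotes absolute constants. The main difficulty is the upper bound, which must hold for null spaces of any dimension. It shows that coupling many null directions gains at most a constant factor over treating them separately, up to rounding.

Section 2 derives elementary optimality conditions, and Section 3 proves (3). Section 4 settles the conjecture for $J=3$, the case used in the separation experiments of [6], and draws the algorithmic consequences. Section 5 lists what remains open.

## 2 Optimality conditions

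Let $\widehat{\mathbf S}\ne0$ be a global minimum of (1), with active sources $1,\dots,k$. Put $w_j=|\widehat S_j|^p$ and, writing $\mathbf A_j$ for the columns of $\mathbf A$,

$$H=\Big\{h\in\mathbb C^k:\sum_{j=1}^k h_j\widehat S_j\mathbf A_j=0\Big\},\qquad Q(h)=\sum_{j=1}^kw_j|h_j|^2.$$

The complex dimension $d$ of $H$ is at least $k-I$, and $d=0$ if and only if the active columns are independent. Minimality implies

$$\sum_jw_j\big(|1+h_j|^p-1\big)\ge0\quad\text{for all }h\in H.\tag{4}$$

All our upper bounds follow from (4), which is unchanged by a common rescaling of the weights.

**Lemma 1.** *Every $h\in H$ satisfies $\sum_jw_jh_j=0$, and $H$ contains no nonzero real vector. Moreover $2d\le k-1$, $k\le2I-1$ and*

$$E(I,p)\le\min\Big(I-1,\ \frac{pI}{2-2p}\Big).\tag{5}$$

*Proof.* The first claim is the first-order condition in (4). A nonzero real $h$ would make the left side of (4) strictly concave along $th$ for small real $t$, which is impossible. Hence $h\mapsto\operatorname{Im}h$ is an injective real-linear map from $H$ into a hyperplane of $\mathbb R^k$. This gives $2d\le k-1$, and then $k\le2I-1$.

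Concavity of $x\mapsto x^{p/2}$ gives

$$|1+z|^p\le1+p\operatorname{Re}z+\frac p2|z|^2,\tag{6}$$

with slack $1-p/2$ at $z=-1$. Applying (4) and (6) to $-h/h_n$ when $h_n\neq0$, we obtain

$$w_n|h_n|^2\le\frac p{2-p}\,Q(h)\quad\text{for all }h\in H\text{ and all }n.\tag{7}$$

The forms $w_n|h_n|^2$ have rank at most one and sum to $Q$. Taking traces relative to $Q$ yields $k-I\le d\le pk/(2-p)$, which completes the proof of (5). ∎

## 3 Sparsity of the global minima

### 3.1 A refined bound on each coefficient

The bound (5) misses a logarithm. To recover it, we show that sources of weight comparable to or larger than $w_n$ can almost be removed from the right side of (7).

We use two classical results. Let $\Omega\subset\{|u|<2\}$ be a domain containing 0, and let $\omega$ be its harmonic measure seen from 0.

- The Poisson–Jensen formula [7, Section 4.5], with the bound $\log(2/|u|)$ on the Green function of $\Omega$, shows that every continuous subharmonic function $F$ on $\mathbb C$ satisfies
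$$\int_{\partial\Omega}F\,d\omega-F(0)\le\frac1{2\pi}\int_\Omega\log\frac2{|u|}\ \Delta F.\tag{8}$$
- Beurling's projection theorem [8, Section III.9] provides an absolute constant $c_0>0$ with the following property. If a compact set $Z\subset\{0<|u|\le2\}$ meets every circle $|u|=r$ with $1\le r\le2$, and $\Omega$ is the component of $\{|u|<2\}\setminus Z$ containing 0, then $\omega(Z\cap\partial\Omega)\ge c_0$.

**Lemma 2.** *Let $p\le1/4$ and $\varepsilon=p\log^2(1/p)$. There is an absolute constant $C_1\geq1$ such that, for all $h\in H$ and all $n$,*

$$w_n|h_n|^2\le C_1p\,\Big(\sum_{j:\,w_j<w_n/8}w_j|h_j|^2+\varepsilon Q(h)\Big).\tag{9}$$

*Proof.* We may assume $h_n\ne0$ and rescale so that $w_n=1$ and $h_n=-1$. Put $\ell=\log(1/p)>1$. If $Q(h)>p^{-2}$, then (9) is immediate, so assume $Q(h)\le p^{-2}$. By (4), (6) and Lemma 1, the subharmonic function

$$G(u)=\sum_jw_j\big(|1+uh_j|^p-1\big)$$

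satisfies

$$0\le G(u)\le\frac p2Q(h)|u|^2\le\frac{|u|^2}{2p}.\tag{10}$$

Call $j$ *light* if $w_j<1/8$. Call any other index *remote* if $|h_j|<1/4$ and *close* otherwise. The index $n$ is close.

*Step 1: $G$ is rarely small around the singular point of a close index.* Fix a close $j$ and put $t_0=-(\log4)/p<-\ell$. On the circle $|1+uh_j|=e^t$, let $m(t)$ be the mean of $G$, let $M(t)$ be its maximum, and let $\beta_j(t)$ be the proportion of the circle where $G<1/64$. We claim that

$$\int_{t_0}^0\beta_j(t)\,dt\le C\ell^2.\tag{11}$$

The function $G(u)-w_j|1+uh_j|^p$ is subharmonic and is nonnegative at the center $-1/h_j$. Hence $m(t)\ge w_je^{pt}$. For $t\le0$ the circle lies in $|u|\le8$. With (10), this gives

$$1/32\le m(t)\le32/p\quad\text{for }t_0\le t\le0.\tag{12}$$

In this range $1/64\le M(t)/2$, so $m(t)\le(1-\beta_j(t)/2)M(t)$. Since $G$ is nonnegative and subharmonic, the upper bound on the Poisson kernel also gives $M(t)\le\frac{1+p}{1-p}\,m(t+\ell)$. Therefore

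$$\frac{\beta_j(t)}2\le\log\frac{M(t)}{m(t)}\le3p+\log m(t+\ell)-\log m(t).$$

We integrate over $[t_0,-\ell]$. The last two terms telescope, and by (12) they contribute

$$\int_{-\ell}^0\log m(t)\,dt-\int_{t_0}^{t_0+\ell}\log m(t)\,dt\le\ell\log(1024/p).$$

The term $3p$ contributes at most $3\log4$. Using $\beta_j\le1$ on $[-\ell,0]$ proves (11).

*Step 2: filling in the cusps.* Fix once and for all a smooth, convex, nondecreasing function $\theta$ on $[0,\infty)$ with $\theta(x)=1/2$ for $x\le1/4$ and $\theta(x)=x$ for $x\ge3/4$. Define $F$ from $G$ by replacing $|1+uh_j|^p$ with $\theta(|1+uh_j|^p)$ for each close $j$. Then $F$ is continuous and subharmonic, and

$$F\ge G\ge0,\qquad F(0)=0,\qquad F(1)\ge G(1)+\tfrac12\ge\tfrac12.$$

By the maximum principle, the set $Z=\{|u|\le2:F(u)\ge1/64\}$ meets every circle $|u|=r$ with $1\le r\le2$. On the corresponding domain $\Omega$ we have $G<1/64$. Beurling's theorem and (8) give

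$$\frac{c_0}{64}\le\frac1{2\pi}\int_\Omega\log\frac2{|u|}\ \Delta F.\tag{13}$$

*Step 3: the contribution of each index to (13).* The Laplacian of each term of $F$ is a nonnegative, locally integrable function.

For a light index, we enlarge $\Omega$ to the whole disc. The integral then equals the mean of the term on $|u|=2$. By Jensen's inequality this is at most

$$w_j\big((1+4|h_j|^2)^{p/2}-1\big)\le2p\,w_j|h_j|^2.$$

For any other index, consider first the region $|1+uh_j|\ge1/2$. There the term is unmodified, and its Laplacian is

$$p^2w_j|h_j|^2|1+uh_j|^{p-2}\le4p^2w_j|h_j|^2.$$

This region therefore contributes at most $4p^2w_j|h_j|^2$. It contains the whole disc if $j$ is remote.

It remains to treat a close index on the region $|1+uh_j|<1/2$. There

$$\log(2/|u|)\le\log(4|h_j|)\le8|h_j|^2.$$

In the coordinates $1+uh_j=e^{t+i\phi}$, the Laplacian of the term is the measure

$$w_j\,\frac{d^2}{dt^2}\theta(e^{pt})\,dt\,d\phi.$$

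Its density vanishes for $t<t_0$ and is at most $Cp^2w_j$ for $t\le0$. Since $G<1/64$ on $\Omega$, (11) bounds the contribution by $Cp^2\ell^2w_j|h_j|^2$.

Summing these estimates in (13), we get

$$\frac{c_0}{64}\le2p\sum_{j\text{ light}}w_j|h_j|^2+Cp^2\ell^2Q(h),$$

which is (9). ∎

### 3.2 Upper bound on the number of active sources

The sum in (9) involves only sources weaker than source $n$. This lets us replace the trace in Lemma 1 by a telescoping determinant, a device familiar from stochastic regression [9] and online row sampling [10].

**Theorem 1.** *For all $I\ge1$ and $0<p<1$, every global minimum of (1) has $d\le CpI/\log(2/p)$. In particular, the upper bound in (3) holds.*

*Proof.* Lemma 1 gives $d\le I-1$, which suffices for $p>1/4$. For $p\le1/4$, order the sources so that $w_1\le\dots\le w_k$. Consider on $H$ the positive definite Hermitian forms

$$Q_n(h)=\varepsilon Q(h)+\sum_{j\le n}w_j|h_j|^2,\qquad0\le n\le k.$$

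The difference $Q_n-Q_{n-1}$ has rank at most one and, by Lemma 2, is bounded by $C_1p\,Q_{n-1}$. In any fixed basis of $H$, it follows that

$$\det Q_n\le(1+C_1p)\det Q_{n-1}.$$

Since $Q_0=\varepsilon Q$ and $Q_k=(1+\varepsilon)Q$, multiplying these inequalities gives

$$d\log(1+1/\varepsilon)\le C_1pk\le2C_1pI.$$

Finally $\varepsilon\le3\sqrt p$, so $\log(2/p)\le C\log(1+1/\varepsilon)$. ∎

The theorem also covers noisy formulations. Indeed, a global minimum $\widehat{\mathbf S}$ of $\Phi(\mathbf{AS})+\|\mathbf S\|_p^p$, for any real-valued data fit $\Phi$, solves (1) with $\mathbf X=\mathbf A\widehat{\mathbf S}$.

### 3.3 Mixtures attaining the bound

Lemma 2 suggests how to keep many sources active: cancelling a strong source should be made costly by weaker ones. We achieve this by nesting the regular polygons of [6], whose distance sums were also studied in [11]. Put $M=\lceil65/p\rceil$ and

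$$R(u)=\frac1M\sum_{\zeta^M=1}|1-\zeta u|^p-1.$$

**Lemma 3.** *We have $R(u)\ge-p/65$ for all $u$, $R(u)\ge p/2$ for $|u|\ge2$, and $R(u)\ge p^2|u|^2/8$ for $|u|\le1/2$.*

*Proof.* By symmetry, let $u=re^{i\phi}$ with $|\phi|\le\pi/M$. The product of $|1-\zeta u|$ over $\zeta\ne1$ equals $|P(u)|$, where $P(u)=1+u+\dots+u^{M-1}$.

For $r\le1$, summation by parts writes $\operatorname{Re}P(u)$ as a convex combination of the sums $\sum_{j=0}^{n-1}\cos j\phi$, $1\le n\le M$. Each is at least 1, because $\cos j\phi+\cos(n-j)\phi\ge0$ for $0<j<n$. Applying this to $1/u$ when $r>1$, we get $|P(u)|\ge\max(1,r)^{M-1}$ in all cases.

Dropping the term $\zeta=1$ and using the arithmetic–geometric mean inequality gives

$$R(u)\ge(1-1/M)\max(1,r)^p-1.$$

This is always at least $-1/M$. For $r\ge2$ it is at least $p\log2-2/M\ge p/2$.

For the last claim, let $s=p/2$ and $r\le1/2$. Write $(1-z)^s=\sum_nb_nz^n$, where $b_0=1$, $b_1=-s$ and $|b_n|\le s$ for $n\ge1$. The discrete Fourier coefficients of $\zeta\mapsto(1-\zeta u)^s$ of orders 0 and 1 have moduli at least $1-2sr^M$ and $sr(1-2r^M)$. Parseval's identity and $2^M\ge64/s$ give

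$$R(u)\ge\tfrac34s^2r^2-4sr^M\ge\tfrac12s^2r^2.\qquad∎$$

**Example 1.** Let $T=\lceil\log_2(1/p)\rceil$ and $N=M(T+1)$. Index $N$ sources by the pairs $(t,\zeta)$ with $0\le t\le T$ and $\zeta^M=1$, and put

$$O_{t,\zeta}=(32^t/M)^{1/p},\qquad V_{t,\zeta}=-4^{-t}\zeta\,O_{t,\zeta}.$$

Let $\mathbf A$ be an $(N-1)\times N$ matrix with null space $\mathbb C\mathbf V$, and let $\mathbf X=\mathbf{AO}$. Then $\mathbf O$ is the unique global minimum of (1), so all $N$ sources are active.

*Proof.* We must show that

$$\|\mathbf O+u\mathbf V\|_p^p-\|\mathbf O\|_p^p=\sum_{t=0}^T32^tR(4^{-t}u)$$

is positive for $u\ne0$. If $|u|\le1/2$, every term is positive. Otherwise, let $t\le T$ be the largest index with $|u|>4^t/2$. By Lemma 3, term $t$ is at least $-32^tp/65$ and all other terms are positive.

If $t\ge1$, term $t-1$ is at least $32^tp/64$. If $t=0$, term $T$ is at least $2^Tp^2/32\ge p/32$. In both cases the sum is positive. ∎

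**Theorem 2.** *For all $I\ge1$ and $0<p<1$, there is an $I$-channel mixture whose global minimum is unique and has at least $I+\lfloor pI/(200\log(2/p))\rfloor$ active sources.*

*Proof.* In Example 1,

$$N\le(66/p)\big(\log_2(1/p)+2\big)\le200\log(2/p)/p.$$

Form a block-diagonal problem from $\lfloor I/(N-1)\rfloor$ copies of this example, and fill the remaining channels with scalar equations $S_j=1$. Each copy has one more active source than it has channels. ∎

This completes the proof of (3). The matrix in Theorem 2 has full row rank and the unique minimum has no zero coefficient. By compactness, all sources therefore remain active under small perturbations of $\mathbf A$ and $\mathbf X$.

In the language of [3], every combination $\sum_jS_j\mathbf A_j$ in $\mathbb C^I$ with $\sum_j|S_j|^p\le1$ can be rewritten in the same form using at most $I+CpI/\log(2/p)$ of the vectors. Theorem 2 shows that this complex Carathéodory theorem is optimal up to the constant $C$ and rounding.

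## 4 The critical value 0.738

For $J=3$, the root of (2) is $p_{\rm crit}=2\log(3/2)/\log3$.

### 4.1 Stereo mixtures below the critical value

We start with an inequality on the simplex. Define

$$\gamma=\frac2{p_{\rm crit}}-2=\frac{\log(4/3)}{\log(3/2)}=0.7095\ldots$$

and, for $0<w<1$,

$$a(w)=\sqrt{1-(1-w)^\gamma},\qquad\rho(w)=\frac w{1-w}\cdot\frac{1-a(w)}{a(w)}.$$

The function $a^2$ is convex and vanishes at 0, so $a(w)^2/w$ increases from its limit $\gamma$ at 0.

**Lemma 4.** *Let $(w_1,w_2,w_3)$ and $(m_1,m_2,m_3)$ be triples of positive numbers, each summing to one. Then $m_j/(1-m_j)\ge\rho(w_j)$ for some $j$.*

*Proof.* Suppose that $m_j/(1-m_j)<\rho(w_j)$ for all $j$.

*Case 1: all $w_j\le5/6$.* Put

$$\lambda(w)=\gamma/3+(1-\gamma)w,\qquad P_r(w)=rw(1-\lambda)+(1-w)\lambda\quad(r=1,2),$$

and $\alpha=w(1-\lambda)/P_1$. We show that $a\ge\alpha$ on $(0,5/6]$. This is equivalent to the nonnegativity of

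$$\begin{aligned}f(w)&=\log(1-\alpha^2)-\gamma\log(1-w)\\&=(1-\gamma)\log(1-w)+\log\lambda+\log P_2-2\log P_1.\end{aligned}$$

The derivative $f'$ extends to a rational function with six simple real poles:

| Root of | $\lambda$ | $P_1$ | $P_2$ | $1-w$ | $P_1$ | $P_2$ |
|---|---|---|---|---|---|---|
| Position (rounded) | $-0.81$ | $-0.25$ | $-0.14$ | $1$ | $1.65$ | $1.95$ |
| Residue | $1$ | $-2$ | $1$ | $1-\gamma$ | $-2$ | $1$ |

Thus $f'(w)\sim-\gamma/w$ at infinity, and $f'$ has at most five zeros. It changes sign to the left of the first pole and to the right of the last. So it has at most three zeros in $(0,1)$.

We have $f(0)=0$ and $f'(0)=\gamma>0$. From $\alpha(1/3)=1/2$ and $\alpha'(1/3)=9\gamma/8$ we get $f(1/3)=f'(1/3)=0$. Moreover

$$\alpha(5/6)^2<0.715<0.719<a(5/6)^2,\tag{14}$$

so $f(5/6)>0$, whereas $f(w)\to-\infty$ as $w\to1$. Consequently the zeros of $f'$ in $(0,1)$ are exactly one point of $(0,1/3)$, the point $1/3$, and the point where $f$ attains its positive maximum on $(1/3,1)$. As $f$ is monotone between them, $f\ge0$ on $[0,5/6]$.

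The inequality $a\ge\alpha$ means that $\rho\le\lambda/(1-\lambda)$. Hence $m_j<\lambda(w_j)$ for all $j$. This is impossible, since both sides sum to one.

*Case 2: one weight exceeds $5/6$.* Say $w_1=1-\delta$ with $\delta<1/6$. By (14), $a(w_1)^2/w_1\ge0.86$. Therefore

$$\frac{1-m_1}{m_1}>\frac1{\rho(w_1)}=\delta^{1-\gamma}\,\frac{a(w_1)+a(w_1)^2}{w_1}\ge1.78\cdot6^{\gamma-1/2}\sqrt\delta>2.58\sqrt\delta.\tag{15}$$

For $j=2,3$ we have $a(w_j)\ge\sqrt{\gamma w_j}\ge w_j$, so $\rho(w_j)\le\sqrt{w_j/\gamma}$. Put $\eta=\sqrt{\delta/(2\gamma)}$, so that $\eta\le0.84\sqrt\delta<0.343$. Concavity of $x\mapsto\sqrt x/(1+\sqrt x)$ gives $m_2+m_3<2\eta/(1+\eta)$. Thus

$$\frac{1-m_1}{m_1}<\frac{2\eta}{1-\eta}<2.56\sqrt\delta,$$

which contradicts (15). ∎

**Theorem 3.** *If $I=2$ and $p<p_{\rm crit}$, every global minimum of (1) has at most two active sources, whatever the value of $J$.*

*Proof.* By Lemma 1, the only case to exclude is $k=3$. Normalize the weights to sum to one and choose $0\ne h\in H$. The points $h_1,h_2,h_3$ have barycenter 0 for the weights $w_j$. They are not collinear, since otherwise a nonzero multiple of $h$ would be real. So they form a triangle with 0 in its interior.

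Write its side lengths as $|h_j-h_l|=\sigma_j+\sigma_l$ with all $\sigma_j>0$. Scale $h$ so that the numbers $m_j=w_j\sigma_j$ sum to one, and put

$$D=w_2|h_1-h_2|+w_3|h_1-h_3|=\frac{1-w_1}{w_1}\,m_1+1-m_1.\tag{16}$$

Since $h_1=w_2(h_1-h_2)+w_3(h_1-h_3)$, the law of cosines gives

$$|h_1|^2=D^2-4m_2m_3\ge D^2-(1-m_1)^2.\tag{17}$$

On the other hand, applying (4) to $-h/h_1$ and then Jensen's inequality, we get

$$|h_1|^p\le w_2|h_1-h_2|^p+w_3|h_1-h_3|^p\le(1-w_1)^{1-p}D^p.$$

As $2/p-2>\gamma$, this implies $|h_1|^2<(1-a(w_1)^2)D^2$. Comparison with (17) gives $a(w_1)D<1-m_1$. By (16), this says that $m_1/(1-m_1)<\rho(w_1)$. The same argument applies to the indices 2 and 3, contradicting Lemma 4. ∎

Taking $J=3$ proves the conjecture of [6] for three sources. It cannot be extended to every $J$. Indeed, the inequality $e^x\le1+x+x^2$ for $x\le1$ bounds the left side of (2) by $J-1+p\log J+O(p^2J)$. For large $J$, the exponent $p=J^{-2/3}$ thus lies below the root of (2). Yet Example 1 then has $N\le J$, and completing it with scalar equations gives a non-singular global minimum with $J=I+1$.

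### 4.2 Mixtures above the critical value

**Theorem 4.** *If $p_{\rm crit}<p<1$, then $E(I,p)=I-1$ for every $I$. More precisely, there is a mixture with $I$ channels and $2I-1$ sources in which all sources are active at every global minimum.*

*Proof.* We use the three-source example of [6], whose feasible vectors are $(e^{2i\pi j/3}+u)_{1\le j\le3}$ with $u\in\mathbb C$. The criterion equals 3 at $u=0$ and $2\cdot3^{p/2}>3$ at each singular point. So all three sources are active at every global minimum.

After scaling and row operations, this example has constraints $\mathbf b_1\mathbf U=1$ and $\mathbf b_2\mathbf U=0$ on $\mathbf U\in\mathbb C^3$, and minimum value 1. If the first right side is replaced by $s\in\mathbb C$, the minimum value becomes $|s|^p$. All three sources remain active at every minimum when $s\ne0$.

We argue by induction on $I$, starting from the scalar equation $S_1=1$. Given the mixture with $I$ channels, replace its last source by three new sources $\mathbf U$. Substitute $\mathbf b_1\mathbf U$ for that source in the constraints, and add the constraint $\mathbf b_2\mathbf U=0$.

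Minimizing over $\mathbf U$ for fixed $\mathbf b_1\mathbf U$ returns the previous problem. Hence $\mathbf b_1\mathbf U\ne0$ at every global minimum, and all sources are active. We have added one channel and two sources. Lemma 1 gives the matching upper bound. ∎

### 4.3 Consequences for the optimization algorithm

Suppose that $\mathbf A$ has full row rank. The natural extension to $J>I+1$ of the search over singular points in [6] solves the constraint on each set of $I$ independent columns and keeps the best result. It is exact whenever $d=0$ at some global minimum.

- If $I=2$ and $p<p_{\rm crit}$, it is exact for every mixture, by Theorem 3 and $2d\le k-1$. It then solves $O(J^2)$ systems of size two.
- If $CpI<\log(2/p)$, with the constant of Theorem 1, it is exact for every mixture and every $J$.
- If $pI\ge200\log(2/p)$, it fails on some mixtures. By Theorem 2, so does any search that allows fewer than $\lfloor pI/(200\log(2/p))\rfloor$ additional active sources.
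- If $p_{\rm crit}<p<1$, a search that is exact for every mixture must allow $2I-1$ active sources.

## 5 Conclusion

We determined the worst-case number of active sources in excess of the number of channels, up to an absolute factor and rounding, for all $I$ and all $0<p<1$. The excess is of order $pI/\log(2/p)$, so for every fixed $p$ it grows linearly with $I$. We also computed it exactly for stereo mixtures with $p<p_{\rm crit}$ and for all $I$ with $p_{\rm crit}<p<1$. We have not determined the optimal constants in (3), nor whether the threshold (2) is correct for small $J\ge4$.
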